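# Separating Objective Perturbation from Aggregation Perturbation in Differentially Private Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most methods for training a graph convolutional network (GCN) with edge differential privacy add noise to the adjacency matrix or to each round of message aggregation. In proposing GCON, Wei et al. conjectured that this noise is what limits accuracy, and they moved it to the objective of a linearized network. Their work leaves open whether a better way of perturbing the aggregation could close the gap.

We prove that in the worst case it cannot. There is a fixed three-layer ReLU GCN, with the standard symmetric normalization, that objective perturbation learns from $N$ labeled nodes with test error $O(1/N)$, while every method that perturbs each aggregation has test error at least $1/2-o(1)$. This holds for any constant privacy budget, with unlimited interaction and computation, on forests of polylogarithmic degree. For mean aggregation we determine the optimal rate. At every fixed depth of at least two, the minimax excess risk of aggregation perturbation is $(\log N)^{-1+o(1)}$, against $O(1/N)$ for objective perturbation. Both upper bounds hold for nonlinear networks on all graphs.

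## I. Introduction

GCNs [2] are often trained on networks whose links are confidential, and a trained model can reveal those links [3]. Edge differential privacy (DP) bounds this leakage, but it does not say where the noise should go. DPGCN [3] puts it on the adjacency matrix. LPGNet [4], GAP [5] and ProGAP [6] put it on the result of each aggregation. We call these methods *aggregation perturbation*.

GCON [1] keeps the aggregation exact and perturbs only the objective. Its authors observe better accuracy, and they conjecture that noise inside the aggregation explains the weaker results of the other four methods. This paper formalizes that conjecture as a worst-case statement and proves it.

**Challenges.** Showing that one algorithm adds too much noise is not enough. Another algorithm could debias its messages, aggregate other features, or choose later aggregations in the light of earlier ones. A lower bound must cover all of these. The positive side also needs work, because the analysis of GCON covers only linear propagation.

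**Limitations of existing results.** Aggregation perturbation is closely related to local edge DP [9]. In that model, every fixed connected subgraph of a bounded-degree graph can be counted with error about the square root of the number of nodes, and this is nearly optimal [10]. Such results suggest that the noise should average out on a large graph. The classical separation between central and local learning [12] needs a growing dimension, so it says nothing about a network of fixed size. *Can aggregation perturbation train a fixed GCN once there are enough labeled nodes?*

**Our contributions.** Firstly, the answer is no for the standard GCN (Theorem 2 and Corollary 1). We give a three-layer network of width four that classifies every labeled node with a large margin. No aggregation-perturbation method can learn even the sign of its last layer. For $m$ layers, the same holds if the method may compute $m-2$ hops exactly between injections of noise. The separation also holds for private inference.

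Secondly, we find the optimal rate for mean aggregation, the normalization used by GCON. It is $1/\log N$ up to powers of $\log\log N$ (Theorems 3 and 4). The upper bound adds noise after every hop. The lower bound allows $m-1$ exact hops.

Lastly, we extend the sensitivity bound of [1] to nonlinear networks and all the usual normalizations. Exact aggregation then gives excess risk $O(1/N)$ on every graph (Theorem 1).

| Method, for $m$ layers | Mean aggregation | Symmetric normalization |
|---|---|---|
| Noise on the objective only | $O(1/N)$ | $O(1/N)$ |
| At most $m-1$ exact hops, $m\ge2$ | $(\log N)^{-1+o(1)}$ | $\Omega((\log N)^{-1/2})$ |
| At most $m-2$ exact hops, $m\ge3$ | $(\log N)^{-1+o(1)}$ | $\Omega(1)$ |

*Table I. Worst-case excess risk for a fixed budget and a fixed number of candidate networks.*

Sections II and III give the definitions. Section IV presents the constructions, and Section V states the guarantees. Sections VI and VII cover related work and open questions. All proofs are in the Appendix.

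## II. Preliminaries

We write $\|\cdot\|$ for the maximum norm, $x_+=\max(x,0)$, and TV for total variation distance.

### A. Graph Convolutional Networks

Let $G=(V,E)$ be a simple undirected graph. Let $\mathcal N(v)$ consist of $v$ and its neighbors, and let $d_v=|\mathcal N(v)|$. For $r\in[0,1]$, the message passing matrix is

$$\tilde A_{vu}=d_v^{\,r-1}d_u^{-r}\quad\text{for }u\in\mathcal N(v),$$

with all other entries zero. Mean aggregation is $r=0$. The symmetric normalization of [2] is $r=1/2$.

**Definition 1 (Network).** Let $L\ge1$. An *$(m,w,L)$-network* consists of vectors $h^{(0)}_v\in[-1,1]^w$ and $L$-Lipschitz maps $\phi_v^{(t)}:\mathbb R^w\to\mathbb R^w$ with $\|\phi_v^{(t)}(0)\|\le1$, none depending on $E$. It computes

$$h_v^{(t)}=\phi_v^{(t)}\Big(\sum_u\tilde A_{vu}h_u^{(t-1)}\Big),\qquad t=1,\dots,m.$$

Its *output* at $v$ is the first coordinate of $h^{(m)}_v$.

This covers ReLU GCNs and the finite-step PageRank propagation of [1]. The last map may depend on the label of $v$, so a Lipschitz loss can be absorbed into it.

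### B. Differential Privacy

An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-edge DP* if

$$\Pr[\mathcal A(G)\in O]\le e^\epsilon\Pr[\mathcal A(G')\in O]+\delta$$

for all events $O$ and all graphs $G,G'$ that differ in one edge. We omit $\delta$ when it is zero. We use the Laplace mechanism, adaptive composition and group privacy [8]. Laplace noise of scale $\lambda$ is written $\mathrm{Lap}(\lambda)$.

## III. Problem Setting

As in [1], only the edges are private. The nodes, their features, and the labels of a set $S$ of $N$ nodes are public. Let $\Theta$ be a finite class of $(m,w,L)$-networks whose outputs are losses, such as all settings of finite-precision weights. The *risk* $\mathcal L_G(\theta)$ is the average output of $\theta$ over $S$. An algorithm that returns $\hat\theta\in\Theta$ has *excess risk*

$$\mathbb E\,\mathcal L_G(\hat\theta)-\min_{\theta\in\Theta}\mathcal L_G(\theta).$$

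**Definition 2 ($s$-hop protocol).** The *$s$-hop view* of $v$ consists of the edges with an endpoint at distance at most $s-1$ from $v$, the degrees of their endpoints, and the number $|E|$.

In an *$s$-hop protocol*, a server repeatedly chooses a node and a randomized function, based on the transcript so far. The function is applied to that node's view with fresh randomness, and the choice and the result are appended to the transcript. After finitely many steps, the server computes its output from the transcript. The protocol is *$(\epsilon,\delta)$-private* if the transcript is $(\epsilon,\delta)$-edge DP.

An $s$-hop view suffices to compute $s$ layers exactly, for any $r$. DPGCN, LPGNet, GAP, ProGAP and all interactive local edge DP algorithms are 1-hop protocols. A method that hides its intermediate noisy embeddings, such as [7], is covered at the larger budget given by composition over its layers.

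Throughout, $0<\epsilon\le\epsilon_0$ for an arbitrary fixed $\epsilon_0$. Positive constants $c,C$, and the meaning of "large $N$", depend only on $m,w,L,r,\epsilon_0$. We put

$$\kappa=\frac{\ln N}{\ln\big(|\Theta|(e+1/\epsilon)\big)}.$$

## IV. Constructions and Algorithms

### A. High-Level Idea and Major Challenges

Suppose that $k$ private bits are seen by $k$ different nodes. A protocol can estimate the average of a product of $j$ of them, but the signal shrinks exponentially in $j$. With $N$ samples it therefore sees only polynomials of degree about $\log N$. Approximating a ReLU at that degree leaves an error of about $1/\log N$.

**Challenge 1: turning a small bias into total failure.** When $r>0$, a node with $K$ similar children multiplies their common bias by about $K^r$. One more layer thus turns an invisible bias into a large margin.

**Challenge 2: keeping the polynomial degree low.** Composing $m$ approximations of degree $D$ gives degree $D^m$. We instead split the input of each layer into corrections of decreasing size. Small corrections have high degree, but only low powers of them are needed.

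**Challenge 3: noise at hubs.** One hub can pass its noise to every labeled node. We make the noise at $v$ roughly proportional to $1/d_v$, which offsets the hub's influence.

### B. The Hard Graphs

*1) Blocks.* A block has a color $i\in\{1,2\}$ and carries a string $b\in\{\pm1\}^k$. It has a *center* and $k$ *arms*. Each arm consists of a path of $s$ nodes attached to the center, a positive terminal, and a negative terminal. The far end of path $j$ is joined to the terminal of sign $b_j$, and the other terminal is isolated.

The positive and negative terminals have the unit vectors $e_{2i-1},e_{2i}\in\mathbb R^4$ as features. All other features are zero. A block meets the rest of the graph only at its center.

Every node outside arm $j$ is at distance at least $s$ from the far end of path $j$. The bit $b_j$ affects no degrees except those of its two terminals. Hence:

> **(P)** Flipping $b_j$ changes two edges and changes no $s$-hop view outside arm $j$.

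Let the first $s$ layers be $z\mapsto\mathrm{ReLU}(z)$, and write $\Sigma(b)=\sum_jb_j$. A state remains zero until the feature of a terminal reaches it. So only the shortest paths from the terminals contribute to the aggregate $z$ that a center $u$ receives in layer $s+1$. Multiplying the entries of $\tilde A$ along these paths gives

$$z_{2i-1}-z_{2i}=\omega\,\Sigma(b),\qquad \omega=d_u^{\,r-1}3^{-s}2^{-r}.\tag{1}$$

The other two coordinates of $z$ are zero.

*2) Trees.* Join a *root* $v$ to the centers of $K$ blocks of each color. Define a network $f$ of depth $s+2$ by adding the layer $z\mapsto((z_1-z_2)_+,(z_3-z_4)_+,0,0)$ and then the output layer $z\mapsto z_1-z_2$. Here $d_v=2K+1$ and $d_u=k+2$, so

$$f(v)=\frac{(2K+1)^{r-1}}{2^r3^s(k+2)}\Big[\sum_{\text{color }1}\Sigma(b)_+-\sum_{\text{color }2}\Sigma(b)_+\Big].\tag{2}$$

The network $f$ is a ReLU GCN with weights in $\{0,\pm1\}$, no biases, $w=4$ and $L=2$. It does not depend on $k$ or $K$.

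### C. Propagation Formulas

A *formula* is a finite expression tree. Its leaves are public vectors in $\mathbb R^V$. Its gates are sums, entrywise products $\odot$, and aggregations $F\mapsto QF$, where $Q$ is a matrix variable. Repeated subformulas are separate copies. We write $F(Q)$ for the value of $F$, and define its degree and mass as follows.

| Formula | Degree | Mass $M$ |
|---|---|---|
| leaf $g$ | $0$ | $\lVert g\rVert$ |
| $F+F'$ | $\max(\deg F,\deg F')$ | $M(F)+M(F')$ |
| $F\odot F'$ | $\deg F+\deg F'$ | $M(F)M(F')$ |
| $QF$ | $1+\deg F$ | $M(F)$ |

The *size* is the number of aggregation gates. The *depth* is the largest number of them on a path from a leaf to the output.

### D. The Complete Algorithms

**Algorithm 1 (Objective perturbation).** Let $\Psi=2m(m+1)L^m$. Draw independent standard Gumbel variables $\zeta_\theta$, and return

$$\arg\min_{\theta\in\Theta}\ \mathcal L_G(\theta)-\frac{2\Psi}{\epsilon N}\zeta_\theta .$$

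This is the exponential mechanism [13]. Like GCON, it leaves the aggregation exact. Unlike the linear perturbation in GCON, it does not need convexity.

**Algorithm 2 (Aggregation perturbation for $r=0$).** The inputs are $\Theta$, a budget $\epsilon\le1$ and an integer $J\ge1$.

1. For each $\theta$, build the formula $F_\theta$ of Lemma 4 with $j=J$. Let $T$ be the total size of these formulas. Put $\epsilon'=\epsilon/(4T)$, $\Lambda=3/\epsilon'$ and $\beta(F)=M(F)\Lambda^{\deg F}$.
2. Each node reports $\hat d_v=\max\{1,\ d_v+\mathrm{Lap}(4/\epsilon)-4J/\epsilon\}$. Let $Q_{vu}=1/\max\{d_v,\hat d_v\}$ for $u\in\mathcal N(v)$, and $Q_{vu}=0$ otherwise. Node $v$ knows row $v$ of $Q$.
3. Compute a noisy value $\hat F$ for every subformula, starting from the leaves. The server evaluates sums and products. At a gate $QF$, node $v$ draws
$$Y_v=(Q\hat F)_v+\mathrm{Lap}(\lambda_v),\qquad \lambda_v=\frac{2\beta(F)}{\epsilon'\hat d_v}.$$
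It reports $Y_v$ if $|Y_v|\le\beta(F)$, and $\mathrm{sign}(Y_v)(\beta(F)+\lambda_v)$ otherwise. The reports form the noisy value of the gate.
4. Return a $\theta$ that minimizes $\hat{\mathcal L}(\theta)=\frac1N\sum_{v\in S}(\hat F_\theta)_v$.

## V. Analysis

**Theorem 1.** For every $r\in[0,1]$, Algorithm 1 is $\epsilon$-edge DP. On every graph its excess risk is at most $2\Psi\ln|\Theta|/(\epsilon N)$.

**Theorem 2.** Fix $m\ge3$, $r\in[0,1]$ and $\epsilon=\epsilon_0$. Let $f$ be the network of Section IV-B with $s=m-2$. For large $N$, there are a node set with features, a set $S$ of $N$ nodes, and distributions $\mathcal D_\eta$ on forests, indexed by $\eta\in\{\pm1\}^S$, with the following properties.

- (a) All the forests have maximum degree $(\ln N)^{O(1)}$ and the same number $|E|=N(\ln N)^{O(1)}$ of edges.
- (b) Under $\mathcal D_\eta$, with probability at least $1-1/N$, every $v\in S$ satisfies $\eta_vf(v)\ge\gamma$. Here $\gamma=\ln^2N$ if $r>0$, and $\gamma=c/\ln N$ if $r=0$.
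- (c) Take any $(\epsilon,\delta)$-private $(m-2)$-hop protocol with $\delta\le1/|E|$, and any fixed public labels. For all $\eta,\eta'$, its transcripts under $\mathcal D_\eta$ and $\mathcal D_{\eta'}$ are within TV distance $C/\ln N$.

The value $\delta=1/|E|$ is the one used in [1].

**Corollary 1.** In the setting of Theorem 2, let $\bar\gamma=\min(\gamma,1)$.

- *Training.* Draw a hidden sign $\sigma$, training labels $y\in\{\pm1\}^S$ and hidden test labels $y'\in\{\pm1\}^S$, independently and uniformly. Draw the training graph from $\mathcal D_{\sigma y}$ and a public test graph from $\mathcal D_{\sigma y'}$. Any classifier produced by a protocol as in (c), whether or not it is a GCN, has expected test error at least $1/2-C/\ln N$. Algorithm 1, run with a ramp loss on any class $\Theta$ containing $\pm f$, has expected test error at most $C\ln|\Theta|/(\bar\gamma N)$.
- *Excess risk.* For $r>0$, $\Theta=\{f,-f\}$ and the ramp loss, every such protocol has excess risk at least $1/2-C/\ln N$ on some instance.
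- *Inference.* Let $r>0$, let $f$ be public, and let $\eta$ be uniform and hidden. Every such protocol mispredicts each $\eta_v$ with probability at least $1/2-C/\ln N$. An $\epsilon$-edge DP algorithm recovers all of $\eta$ with probability at least $1-2/N$.

**Theorem 3.** Let $m\ge2$ and $r\in[0,1]$. There is a class $\Theta$ of two $m$-layer ReLU GCNs of width four with the following property. For large even $N$ and $\delta\le c\epsilon/N$, every $(\epsilon,\delta)$-private $(m-1)$-hop protocol has worst-case excess risk at least

- $c(1+\kappa)^{r-1}$ under the absolute loss;
- $c\exp(-C(1+\kappa)^{1-r})$ under the logistic loss, if $r>0$.

In particular, no 1-hop protocol trains the usual two-layer GCN with logistic loss at any polynomial rate.

**Theorem 4.** Let $r=0$. For every finite class $\Theta$ of $(m,w,L)$-networks, there is an $\epsilon$-private 1-hop protocol whose excess risk on every graph is at most

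$$C\,\frac{\ln^{2m+2}(2+\kappa)}{1+\kappa}.$$

It uses at most $m+1$ rounds and $|\Theta|N^{o(1)}$ noisy aggregations. Each node reads only its own adjacency list.

**Remark.** For $r=0$ and fixed $|\Theta|$, Theorems 3 and 4 agree up to powers of $\ln\kappa$, jointly in $N$ and $\epsilon$. A bounded set of $p$ real weights can be replaced by a $(1/\ln N)$-net of size $(\ln N)^{O(p)}$, so the upper bound $(\log N)^{-1+o(1)}$ also holds for continuous weights.

The number of hops in Theorem 3 is the largest possible. With $m$-hop views, each labeled node can report its losses with noise $\mathrm{Lap}(|\Theta|\Psi/\epsilon)$. This is private by Lemma 1 and gives the rate $N^{-1/2}$.

### A. Analysis Overview

Theorem 1 rests on a sensitivity bound that does not involve the degrees.

**Lemma 1.** If $G$ and $G'$ differ in one edge, the final states of an $(m,w,L)$-network satisfy $\sum_v\|h_v^{(m)}-h_v'^{(m)}\|\le\Psi$.

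The lower bounds use two distributions that a ReLU separates (Lemma 2) but a protocol cannot (Lemma 3). Theorem 4 approximates each network by a formula of low degree (Lemma 4) and then evaluates that formula privately (Lemma 5).

### B. The Hard Distributions

Let $\rho=\tanh(2\epsilon)$. Fix an integer $R\ge4$ with $(eR)^{1/R}\le\tanh(2\epsilon_0)^{-1/4}$. Let $k$ be a positive multiple of $2R$.

**Lemma 2.** There are distributions $\mu_+,\mu_-$ on $\{\pm1\}^k$, each invariant under $b\mapsto-b$, such that $\partial g:=\mathbb E_{\mu_+}g-\mathbb E_{\mu_-}g$ satisfies:

- (i) $\partial\prod_{j\in I}b_j=0$ whenever $|I|\le k-k/R$;
- (ii) $\partial|\Sigma|=2\,\partial\Sigma_+\ge 2/(5R)$;
- (iii) $\partial\ln\cosh(\omega\Sigma/2)\ge R^{-1}e^{-\pi^2/(2\omega)}$ for all $\omega>0$.

**Lemma 3.** Fix a graph except for the string $b$ of one block. The transcripts of an $(\epsilon,\delta)$-private $s$-hop protocol under $b\sim\mu_+$ and $b\sim\mu_-$ are within TV distance $\rho^{k/4}+C\delta/\epsilon$.

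### C. Approximation and Evaluation of Formulas

**Lemma 4.** For every $(m,w,L)$-network and integer $j\ge1$, there is a formula $F$ of depth at most $m$ with

$$\deg F\le Cj^{2m}2^j,\qquad M(F)\le\exp(Cj^{2m}2^j),\qquad \mathrm{size}(F)\le2^{Cj^2}.$$

For every nonnegative matrix $Q$ with row sums at most one, $F(Q)$ is within $2^{-j}$, at every node, of the network's output with $Q$ in place of $\tilde A$.

**Lemma 5.** In Algorithm 2, condition on $\hat d$ and write $P=\tilde A$. For $x\in\mathbb R^V$, let

$$\|x\|_{(t)}^2=\sum_{i=0}^{t-1}\sum_v\frac{\big((P^\top)^i|x|\big)_v^2}{\hat d_v^{\,2}},$$

where $|x|$ is taken entrywise. Every subformula $F$ of depth at most $t$ satisfies $\|\hat F\|\le\beta(F)$, $\|F(Q)\|\le\beta(F)$ and, for all $x$,

$$\big(\mathbb E\langle x,\hat F-F(Q)\rangle^2\big)^{1/2}\le\deg(F)\,\beta(F)\,\|x\|_{(t)}.$$

## VI. Related Work

The starting point is GCON [1]. Its bound on the column sums of the propagation matrix is the idea behind Lemma 1 and behind our treatment of hubs. The methods in [3]–[7] have privacy proofs and empirical evaluations. We know of no earlier lower bound that separates this whole family from central training.

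Interactive lower bounds for local edge DP were first proved for triangle counting [9], and nearly tight bounds are now known for all fixed subgraphs [10]. Calibrating noise to privately estimated degrees appears in [14]. Noisy aggregation from the leaves of a pattern to its root is used in [10], [11]. Algorithm 2 applies these ideas to patterns of growing size, with no bound on the degrees.

The product form of transcripts in Lemma 3 is standard. Kairouz, Oh and Viswanath [15] used it to show that randomized response is optimal under pure DP when each party holds one bit. Amorino and Gloter [16] showed that information about a joint law decays multiplicatively when its coordinates are privatized separately.

Moment matching and unbiased polynomial estimators are the classical tools for nonsmooth functionals [17], [18]. Issartel [19] recently used moment matching under local DP. The measure in Lemma 2 is a dual polynomial of the kind constructed in [20], and its analysis follows Bernstein's treatment of $|x|$ [21].

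The multilevel decomposition in Lemma 4 is inspired by quantum algorithms for nested expectations [22], [23], whose cost has the same nearly linear dependence on the inverse accuracy. We give a direct proof because we also need bounds on mass and size.

## VII. Conclusion

The placement of the noise can decide whether a GCN is learnable at all. With symmetric normalization and three layers, aggregation perturbation can be no better than guessing on a task that objective perturbation learns at rate $1/N$. With mean aggregation it is consistent, but its optimal rate is logarithmic.

These are worst-case results, and they do not predict accuracy on a given benchmark. Algorithm 1 enumerates $\Theta$, so its guarantee is statistical rather than computational. Two questions remain open: the exact power of $\log\log N$ for mean aggregation, and matching upper bounds for $(m-1)$-hop protocols when $r>0$.

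## Appendix

### A. Proofs of Lemma 1 and Theorem 1

Since $\sum_u\tilde A_{vu}d_u^r=d_v^r$, induction on $t$ gives

$$\|h_v^{(t)}\|\le(t+1)L^td_v^r.\tag{3}$$

Let $G'$ be $G$ with one more edge, and mark its quantities with primes. Define

$$W=\sum_{v,u}d_v^{1-r}\,|\tilde A_{vu}-\tilde A'_{vu}|\,(d'_u)^r.$$

For $u\in\mathcal N(v)$ in $G$, Bernoulli's inequality bounds the summand:

$$\Big(\frac{d_u'}{d_u}\Big)^r-\Big(\frac{d_v}{d_v'}\Big)^{1-r}\le r\,\frac{d_u'-d_u}{d_u}+(1-r)\,\frac{d_v'-d_v}{d_v}.$$

These bounds sum to $2r+2(1-r)=2$. The two new ordered pairs contribute at most one each. Hence $W\le4$.

Let $\Delta_t=\sum_vd_v^{1-r}\|h_v^{(t)}-h_v'^{(t)}\|$. Write $\tilde Ah-\tilde A'h'=\tilde A(h-h')+(\tilde A-\tilde A')h'$. For the first term use $\sum_vd_v^{1-r}\tilde A_{vu}=d_u^{1-r}$, and for the second use (3) in $G'$. This gives

$$\Delta_t\le L\big(\Delta_{t-1}+4tL^{t-1}\big).$$

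Since $\Delta_0=0$, we get $\Delta_m\le2m(m+1)L^m$. Lemma 1 follows because $d_v^{1-r}\ge1$.

The risk therefore has sensitivity at most $\Psi/N$. Algorithm 1 returns $\theta$ with probability $e^{-\alpha\mathcal L_G(\theta)}/Z$, where $\alpha=\epsilon N/(2\Psi)$ and $Z$ normalizes. One edge changes the numerator and the denominator by a factor of at most $e^{\epsilon/2}$ each, which proves privacy.

The entropy of $\hat\theta$ equals $\alpha\,\mathbb E\mathcal L_G(\hat\theta)+\ln Z$ and is at most $\ln|\Theta|$. Since $\ln Z\ge-\alpha\min_\theta\mathcal L_G(\theta)$, the excess risk is at most $\ln|\Theta|/\alpha$. ∎

### B. Proof of Lemma 2

Write $k=2Rq$ and let $X=\{1,\dots,Rq\}\setminus\{2R,3R,\dots,qR\}$. For $l\in X$, put

$$p_l=\prod_{i\in X\setminus\{l\}}\frac{i^2}{i^2-l^2}.$$

These are the Lagrange weights for evaluation at $0$ from the points $l^2$. Let $\psi$ be the signed measure with mass $-1$ at $0$ and mass $p_l/2$ at each of $\pm l$. It annihilates odd functions. It also annihilates even polynomials of degree at most $2(|X|-1)=k-k/R$.

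**Total mass.** Extend the product for $|p_l|$ to all positive integers $i\ne l$ outside $\{2R,3R,\dots\}$. Each new factor has $i>l$, so it exceeds one. Euler's sine product gives $\prod_{i\ge1,\,i\ne l}|1-l^2/i^2|=1/2$. Therefore

$$|p_l|\le2|\varphi(l/R)|,\qquad \varphi(x)=\prod_{i\ge2}\Big(1-\frac{x^2}{i^2}\Big)=\frac{\sin\pi x}{\pi x(1-x^2)}.$$

We have $|\varphi|\le1$ on $[0,2]$ and $|\varphi(x)|\le x^{-3}$ for $x\ge2$. Hence

$$\|\psi\|_1\le1+2(2R+R/8)\le5R.$$

**The distributions.** The positive and negative parts of $\psi$ have equal mass. Normalize them to probability measures $\nu_\pm$. To sample from $\mu_\pm$, draw $x\sim\nu_\pm$ and then a uniform $b$ with $\Sigma(b)=2x$. Both distributions are symmetric, and for every function $g$,

$$\partial g(\Sigma/2)=\frac{2}{\|\psi\|_1}\int g\,d\psi.\tag{4}$$

By symmetrization [24], the conditional mean of $\prod_{j\in I}b_j$ given $\Sigma=2x$ is a polynomial in $x$ of degree at most $|I|$. This proves (i).

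**The gaps.** For $t>0$, partial fractions in $t^2$ and Euler's product give

$$\int\frac{x^2}{x^2+t^2}\,d\psi(x)=\sum_{l\in X}\frac{p_l\,l^2}{l^2+t^2}=\prod_{l\in X}\frac{l^2}{l^2+t^2}\ge\frac{\pi t}{\sinh\pi t}.\tag{5}$$

Since $|x|=\frac2\pi\int_0^\infty\frac{x^2}{x^2+t^2}\,dt$, we obtain

$$\int|x|\,d\psi\ge\frac2\pi\int_0^\infty\frac{\pi t}{\sinh\pi t}\,dt=\frac12.$$

With (4) and symmetry, this proves (ii).

For $a>0$ we have $\ln(1+x^2/a^2)=\int_a^\infty\frac{2x^2}{t(x^2+t^2)}\,dt$. So (5) gives

$$\int\ln(1+x^2/a^2)\,d\psi\ge\int_a^\infty\frac{2\pi\,dt}{\sinh\pi t}\ge4e^{-\pi a}.$$

Finally, $\ln\cosh(\omega x)=\sum_{i\ge1}\ln(1+x^2/a_i^2)$ with $a_i=\pi(i-\frac12)/\omega$. Every term has a positive integral against $\psi$. Keeping the first term and using (4) proves (iii). ∎

### C. Proof of Lemma 3

**Product form.** Let $P_b$ be the law of the transcript $\tau$. Given the past, the server's choices do not depend on $b$. By (P), each report has at most two possible conditional laws, selected by a single bit. Use their average as the reference law for that step.

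By the chain rule, $P_b$ has a density $\prod_jq_j(\tau,b_j)$ with respect to a measure that does not depend on $b$. Absorb the factors $\frac12(q_j(\tau,1)+q_j(\tau,-1))$ into that measure. Then

$$dP_b=\prod_{j=1}^k\big(1+a_j(\tau)b_j\big)\,d\bar P,\qquad |a_j|\le1.\tag{6}$$

Averaging over $b$ shows that $\bar P$ is a probability measure.

**Few bits are exposed.** Fix $b$ and $j$. Let $b^\pm$ be $b$ with bit $j$ set to $\pm1$, and let $O=\{a_j>\rho\}$. Since $(1-\rho)/(1+\rho)=e^{-4\epsilon}$, equation (6) gives $P_{b^-}(O)\le e^{-4\epsilon}P_{b^+}(O)$. Group privacy for two edges gives

$$P_{b^+}(O)\le e^{2\epsilon}P_{b^-}(O)+(1+e^\epsilon)\delta.$$

Hence both probabilities are at most

$$\delta':=\frac{(1+e^\epsilon)\delta}{1-e^{-2\epsilon}}\le\frac{C\delta}{\epsilon}.$$

The event $\{a_j<-\rho\}$ is symmetric, so $P_b(|a_j|>\rho)\le2\delta'$. Call $\tau$ *bad* if $|a_j(\tau)|>\rho$ for more than $k/4$ indices. By Markov's inequality, $P_b(\text{bad})\le8\delta'$ for every $b$.

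**The remaining transcripts.** Expand (6) and apply Lemma 2(i). The densities of the two mixtures differ by

$$\sum_{|I|>k-k/R}\Big(\partial\prod_{j\in I}b_j\Big)\prod_{j\in I}a_j.$$

There are at most $(eR)^{k/R}\le\rho^{-k/4}$ such sets $I$, and each has more than $3k/4$ elements. If $\tau$ is not bad, each term is at most $2\rho^{k/2}$ in absolute value. The sum is then at most $2\rho^{k/4}$ in absolute value. Integrating, and adding the bad transcripts, gives $\mathrm{TV}\le\rho^{k/4}+8\delta'$. ∎

### D. Proofs of Theorem 2 and Corollary 1

Let $k$ be the least positive multiple of $2R$ with

$$\rho^{k/4}\le N^{-2}.\tag{7}$$

Since $\epsilon$ is fixed, $k$ has order $\ln N$. Let $K=\lceil(\ln N)^{4/r}\rceil$ if $r>0$, and $K=\lceil\ln^4N\rceil$ if $r=0$.

Take $N$ disjoint trees from Section IV-B, and let $S$ be their roots. Under $\mathcal D_\eta$, the strings are independent. Below root $v$, blocks of color 1 use $\mu_{\eta_v}$ and blocks of color 2 use $\mu_{-\eta_v}$.

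**Part (a).** No node has more than $\max(2K,k+1)$ neighbors, and $|E|=2KN(1+k(s+1))$.

**Part (b).** The bracket in (2) is a sum of $2K$ independent terms, each in an interval of length $k$. By Lemma 2(ii), $\eta_v$ times its mean is at least $K/(5R)$. By Hoeffding's inequality, $\eta_v$ times the bracket is below $K/(10R)$ with probability at most

$$\exp\big(-K/(100R^2k^2)\big)\le N^{-2}.$$

So with probability at least $1-1/N$, every root satisfies

$$\eta_vf(v)\ge\frac{K^r}{30R\,3^s(k+2)}\ge\gamma.$$

**Part (c).** Change the laws of the $2KN$ blocks one at a time. At each step, condition on the other strings and apply Lemma 3. Since $|E|\ge2KNk$, the total distance is at most

$$2KN\big(N^{-2}+C/|E|\big)\le 2K/N+C/k=O(1/\ln N).$$

This proves Theorem 2. We turn to the corollary.

**Training, lower bound.** The vector $\eta'=\sigma y'$ and the test graph are independent of $\sigma$ and the training data. Since $y'=\sigma\eta'$, the expected errors of a fixed classifier under $\sigma=1$ and $\sigma=-1$ sum to one. Given $y$, the laws of the learned classifier under the two signs are within TV distance $C/\ln N$, by (c). Its expected error is therefore at least $1/2-C/\ln N$.

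**Training, upper bound.** For a score $z$ at node $v$, use the ramp loss $\min\{\bar\gamma,(\bar\gamma-y_vz)_+\}$. It is 1-Lipschitz and equals $\bar\gamma$ on a mistake. By (b), the expected risk of $\sigma f$ is at most $\bar\gamma/N$. By Theorem 1, the expected training error is at most

$$\frac1N+\frac{2\Psi\ln|\Theta|}{\bar\gamma\epsilon N}.$$

Condition on $\sigma$. Let $\mathrm{err}(\theta)$ be the expected test error of $\theta$, and let $\widehat{\mathrm{err}}(\theta)$ be its training error. Mistakes at different roots are independent, and an indicator $I$ satisfies $\mathbb Ee^{-I}\le e^{-\mathbb EI/2}$. Hence

$$\mathbb E\exp\big(N(\mathrm{err}(\theta)/2-\widehat{\mathrm{err}}(\theta))\big)\le1.$$

Summing over $\theta$ and applying Jensen's inequality gives $\mathbb E\,\mathrm{err}(\hat\theta)\le2\,\mathbb E\,\widehat{\mathrm{err}}(\hat\theta)+2\ln|\Theta|/N$, as required.

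**Excess risk.** By (c), the protocol returns $-\sigma f$ with probability at least $1/2-C/\ln N$. On the event in (b), that network has risk $1$ and $\sigma f$ has risk $0$.

**Inference.** The lower bound follows from (c), applied to vectors that differ only at $v$. For the upper bound, release $f(v)+\mathrm{Lap}(\Psi/\epsilon)$ for every $v\in S$. This is private by Lemma 1. Some noise value reaches $\ln^2N$ in absolute value with probability at most $Ne^{-\epsilon\ln^2N/\Psi}\le1/N$. Otherwise all signs are correct on the event in (b). ∎

### E. Proof of Theorem 3

Let $s=m-1$, and choose $k$ as the least positive multiple of $2R$ satisfying (7). On $(0,\epsilon_0]$ we have $\ln(1/\rho)\ge c\ln(2(e+1/\epsilon))$. Thus $k\le C(1+\kappa)=O(\ln N)$.

Take $N/2$ disjoint blocks of each color, and let $S$ be their centers. For $i=1,2$, let $f_i$ consist of the first $s$ layers of Section IV-B and the output layer $z\mapsto z_{2i-1}-z_{2i}$. By (1), $f_i$ outputs $\omega\Sigma(b)$ at centers of color $i$ and $0$ at the other centers, where

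$$\omega=(k+1)^{r-1}3^{-s}2^{-r}\ge c(1+\kappa)^{r-1}.$$

Use the loss $\ell(z)=|z|$ with all labels $0$, or $\ell(z)=\ln(1+e^{-z})$ with all labels $1$. Then

$$\Delta:=\mathcal L_G(f_1)-\mathcal L_G(f_2)=\frac1N\Big[\sum_{\text{color }1}\ell(\omega\Sigma)-\sum_{\text{color }2}\ell(\omega\Sigma)\Big].$$

In case $\pm$, draw the strings independently, using $\mu_\pm$ for color 1 and $\mu_\mp$ for color 2. Then $\Delta$ has mean $\pm\Gamma$, where $\Gamma=\frac12\partial\ell(\omega\Sigma)$. Its standard deviation is at most $\omega k/\sqrt N$.

For the absolute loss, Lemma 2(ii) gives $\Gamma\ge\omega/(5R)$. The logistic loss equals $\ln2-z/2+\ln\cosh(z/2)$, so Lemma 2(iii) gives $\Gamma\ge e^{-\pi^2/(2\omega)}/(2R)$. This is at least $N^{-o(1)}$ when $r>0$. In both cases, $\omega k/\sqrt N\le\Gamma/8$ for large $N$.

Applying Lemma 3 to one block at a time, the two transcript laws are within TV distance $1/N+CN\delta/\epsilon\le1/2$.

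In case $+$, the excess is at least $\Delta\cdot\mathbf 1\{\hat\theta=f_1\}$. In case $-$, it is at least $-\Delta\cdot\mathbf 1\{\hat\theta=f_2\}$. The two expectations sum to at least

$$\Gamma\big(\Pr\nolimits_+[\hat\theta=f_1]+\Pr\nolimits_-[\hat\theta=f_2]\big)-\frac{2\omega k}{\sqrt N}\ge\frac\Gamma2-\frac\Gamma4.$$

Hence the excess risk on some graph is at least $\Gamma/8$. ∎

### F. Proof of Lemma 4

We use two classical facts [25].

**Fact 1 (Jackson).** There is an absolute constant $c_0$ with the following property. For each $q\ge1$, there is a linear map $\mathcal J_q$ from $C[-1,1]$ to the polynomials of degree at most $q$ such that $\|\mathcal J_qg\|_\infty\le\|g\|_\infty$ and $\|\mathcal J_qg-g\|_\infty\le c_0\,\mathrm{Lip}(g)/q$.

**Fact 2.** If a polynomial of degree at most $q$, with $q\ge1$, is bounded by one on $[-1,1]$, then its coefficients are at most $9^q$ in absolute value. Indeed, its Chebyshev coefficients are at most $2$, and the coefficients of the $i$-th Chebyshev polynomial are at most $3^i$, in absolute value.

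Both facts extend to a cube by treating one variable at a time. The errors in Fact 1 add, and the factors in Fact 2 multiply.

We prove by induction on $t$ that every coordinate of $h^{(t)}$ satisfies the lemma, for all $j$, with $t$ in place of $m$. For $t=0$, a leaf is exact. For every admissible $Q$, all states are bounded by $B=(m+1)L^m$.

**Decomposition.** For $i\ge1$, let $F_i$ be the $w$-tuple of formulas that approximates $h^{(t-1)}$ within $2^{-i}$. Let $F_0=0$. Put $n=j+\lceil\log_2(2L)\rceil$, $H=2B+3$, and

$$U_i=H^{-1}2^i\,Q(F_i-F_{i-1}),\qquad i=1,\dots,n.$$

Scalars are represented by constant leaves. We have $\|F_1(Q)\|\le B+\frac12$, and $\|F_i(Q)-F_{i-1}(Q)\|\le3\cdot2^{-i}$ for $i\ge2$. So all entries of $U_i(Q)$ lie in $[-1,1]$.

For $u_1,\dots,u_n\in[-1,1]^w$, let $g_v(u_1,\dots,u_n)$ be the desired coordinate of

$$\phi_v^{(t)}\Big(H\sum_{i=1}^n2^{-i}u_i\Big).$$

At $u_i=U_i(Q)_v$, the argument telescopes to $(QF_n(Q))_v$. The value of $g_v$ is then within $L2^{-n}\le2^{-j-1}$ of that coordinate of $h_v^{(t)}$.

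**Approximation.** We have $|g_v|\le1+LH$. In each coordinate of $u_i$, the function $g_v$ is $LH2^{-i}$-Lipschitz. Apply Fact 1 in those coordinates with degree

$$q_i=\lceil2c_0wLH\rceil\,n\,2^{n-i}.$$

The resulting polynomial is bounded by $1+LH$. Its distance from $g_v$ is at most

$$\sum_{i=1}^n\frac{c_0wLH2^{-i}}{q_i}\le2^{-n-1}\le2^{-j-1}.$$

Expand these polynomials into monomials. For each monomial, collect its coefficients over $v$ into one leaf, and substitute copies of the coordinates of the $U_i$ for its variables. The sum is a formula $F$ of depth at most $t$ and error at most $2^{-j}$.

**Complexity.** By induction, each coordinate of $U_i$ has degree at most $D_i$ and mass at most $e^{D_i}$, where $D_i=Cn^{2t-2}2^i\ge1$. Hence

$$\deg F\le\sum_iwq_iD_i=O(n^{2t}2^n).$$

There are $\prod_i(q_i+1)^w\le2^{w\sum_iq_i}$ monomials. By Fact 2,

$$M(F)\le(1+LH)\,18^{w\sum_iq_i}\exp\Big(\sum_iwq_iD_i\Big)=\exp\big(O(n^{2t}2^n)\big).$$

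The number of monomials is also $2^{O(n^2)}$. Each has $2^{O(n)}$ factors of size $2^{O(n^2)}$, so $F$ has size $2^{O(n^2)}$. Since $n=j+O(1)$, the induction is complete. ∎

### G. Proof of Lemma 5

We use induction on the formula, for all $x$ and $t$ at once. Leaves are exact. Sums follow from the triangle inequality and $\beta(F)+\beta(F')\le\beta(F+F')$.

**Products.** We have $\beta(F\odot F')=\beta(F)\beta(F')$, which gives the two uniform bounds. The error is

$$(\hat F-F(Q))\odot\hat F'+F(Q)\odot(\hat F'-F'(Q)).$$

The vectors $\hat F$ and $\hat F'$ are independent because they use disjoint gates. For the first term, condition on $\hat F'$ and apply the induction hypothesis to $x\odot\hat F'$, using $\|x\odot\hat F'\|_{(t)}\le\beta(F')\|x\|_{(t)}$. For the second term, apply it to $x\odot F(Q)$. The total is at most $(\deg F+\deg F')\beta(F)\beta(F')\|x\|_{(t)}$.

**Aggregations.** Condition on $\hat F$. Since $|(Q\hat F)_v|\le\beta(F)$, the overshoot of $Y_v$ beyond either of $\pm\beta(F)$ is exponential with mean $\lambda_v$. The report replaces each of these tails by its conditional mean. So the report has mean $(Q\hat F)_v$, and its standard deviation is at most

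$$\sqrt2\,\lambda_v\le\beta(QF)/\hat d_v.$$

Its absolute value is at most $(1+2/\epsilon')\beta(F)\le\beta(QF)$. Also $\|QF(Q)\|\le\|F(Q)\|$.

The reports are conditionally independent. The new noise therefore contributes at most $\beta(QF)\|x\|_{(t)}$ to the root mean square error.

The inherited error is $\langle Q^\top x,\hat F-F(Q)\rangle$. Since $0\le Q\le P$ entrywise, we have $\|Q^\top x\|_{(t-1)}\le\|x\|_{(t)}$. As $F$ has depth at most $t-1$, this term contributes at most $\deg(F)\beta(F)\|x\|_{(t)}$. Adding the two contributions completes the induction. ∎

### H. Proof of Theorem 4

We may assume $\epsilon\le1$, since replacing a larger budget by $1$ changes $\kappa$ by a bounded factor. We analyze Algorithm 2 and choose $J$ at the end.

**Privacy.** Given the earlier transcript, an edge affects only the reports of its two endpoints. The degree reports cost $2\cdot\epsilon/4$.

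At a gate $QF$, the input satisfies $\|\hat F\|\le\beta(F)$ for every possible transcript. Suppose that $v$ gains a neighbor. Let $D=\max(d_v,\hat d_v)$ and $D'=\max(d_v+1,\hat d_v)$. Then $(Q\hat F)_v$ changes by at most

$$\frac{\beta(F)}{D'}+d_v\,\beta(F)\,\frac{D'-D}{DD'}\le\frac{2\beta(F)}{\hat d_v}.$$

Each gate thus costs $2\epsilon'$, and the total cost is $\epsilon/2+2T\epsilon'=\epsilon$. Gates of equal depth can run in parallel, which gives $m+1$ rounds.

**Bias.** Let $h^{Q}$ and $h^{P}$ be the states of a network run with $Q$ and with $P=\tilde A$. They are bounded by $B=(m+1)L^m$. Row $v$ of $Q$ is row $v$ of $P$ multiplied by $\min(1,d_v/\hat d_v)$. So in every layer,

$$\|(Qh^Q)_v-(Ph^P)_v\|\le B\,\mathbf 1\{\hat d_v>d_v\}+\sum_uP_{vu}\|h^Q_u-h^P_u\|.$$

We have $\Pr[\hat d_v>d_v]=e^{-J}/2\le2^{-J}$. Let $\Delta_t=\max_v\mathbb E\max_\theta\|h_v^{Q,(t)}-h_v^{P,(t)}\|$. Then $\Delta_0=0$ and $\Delta_t\le L(B2^{-J}+\Delta_{t-1})$, so $\Delta_m\le C2^{-J}$. With $x=\mathbf 1_S/N$, Lemma 4 now gives

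$$\mathbb E\max_\theta\big|\langle x,F_\theta(Q)\rangle-\mathcal L_G(\theta)\big|\le C2^{-J}.\tag{8}$$

**Noise.** Each $\pi_i=(P^\top)^ix$ is a probability vector. The degree vector $d$ satisfies $P^\top d=d$ and $x\le d/N$, so $\pi_i\le d/N$. Therefore

$$\sum_v\frac{\pi_i(v)^2}{d_v^2}\le\frac1N\sum_v\frac{\pi_i(v)}{d_v}\le\frac1N.$$

Let $\xi_v$ be the Laplace noise in $\hat d_v$. Then $d_v/\hat d_v\le1+4J/\epsilon+|\xi_v|$, so $\mathbb E(d_v/\hat d_v)^2\le(11J/\epsilon)^2$. It follows that

$$\mathbb E\|x\|_{(m)}^2\le\frac{m(11J/\epsilon)^2}{N}.$$

Put $\ell_0=\ln(|\Theta|(e+1/\epsilon))\ge1$, so that $\kappa\ell_0=\ln N$. Since $T\le|\Theta|2^{CJ^2}$, we have $\ln\Lambda\le CJ^2\ell_0$. By Lemmas 4 and 5, for some constant $C_*\ge1$,

$$\begin{aligned}\mathbb E\max_\theta|\langle x,\hat F_\theta-F_\theta(Q)\rangle|&\le\frac{11J\sqrt m}{\epsilon\sqrt N}\sum_\theta\deg(F_\theta)\,\beta(F_\theta)\\&\le\frac{\exp(C_*J^{2m+2}2^J\ell_0)}{\sqrt N}.\end{aligned}\tag{9}$$

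**Choice of $J$.** Let $J$ be the largest positive integer with $C_*J^{2m+2}2^J\le\kappa/4$. If there is none, then $\kappa$ is bounded. In that case any fixed $\theta$ satisfies the theorem, because its excess risk is at most $2B$.

Otherwise, the right side of (9) is at most $N^{-1/4}\le4/\kappa$. We have $J\le\log_2\kappa$, so the maximality of $J$ gives

$$2^{-J}\le C\ln^{2m+2}(2+\kappa)/\kappa.$$

The excess risk is at most $2\,\mathbb E\max_\theta|\hat{\mathcal L}(\theta)-\mathcal L_G(\theta)|$. Since $\kappa\ge1$ in this case, (8) and (9) prove the stated bound. Finally, $J=O(\ln\ln N)$, so $T\le|\Theta|N^{o(1)}$. ∎
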